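# Fit Before Dismissing: The Exact Price of Assuming Symmetric Rewards in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry of the rewards lets a bandit algorithm achieve logarithmic regret without knowing any scale parameter. We determine what this assumption must cost when it is false. Consider the policies which, on symmetric instances, explore at most $c\ge 1$ times the Lai–Robbins-type rate. For every fixed instance with i.i.d. rewards whose laws are symmetric or have finite means, we find the smallest exponent $\alpha$ for which such a policy can have regret $n^{\alpha+o(1)}$. One anytime, scale free algorithm, FBD (**F**it **B**efore **D**ismissing), attains this exponent on all these instances simultaneously. The exponent is always below one, and it is zero unless some suboptimal arm is symmetric. If no reward law has a singular continuous part, FBD also has the best possible exponent for the tail of the regret. The results extend to other models under boundedness and continuity conditions. In contrast, for the unit-variance Gaussian model with unrestricted means, no policy has the best regret exponent everywhere.

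## 1 Introduction

In a stochastic bandit problem an agent chooses one of $K\ge2$ arms in each round. Arm $i$ returns i.i.d. rewards from an unknown law $Q_i$, independently of the other arms. Its value $\mu_i$ is the mean of $Q_i$, or the centre if $Q_i$ is symmetric and has no mean. Let $\mu^*=\max_i\mu_i$, and let $T_i(n)$ count the pulls of arm $i$ in $n$ rounds. The regret is

$$R_n=\sum_{i=1}^K(\mu^*-\mu_i)\,\mathbb E[T_i(n)].$$

Logarithmic regret cannot be guaranteed without a model, that is, a set $\mathcal M$ of laws to which the arms are assumed to belong [1, 12]. Write $\mu(P)$ for the value of a law $P$, and define

$$\kappa(P,x)=\inf\{\mathrm{KL}(P\|P'):P'\in\mathcal M,\ \mu(P')\ge x\}.\tag{1}$$

For $c\ge1$, we call an anytime policy **$c$-efficient** if, for every $(P_1,\dots,P_K)\in\mathcal M^K$ and every suboptimal arm $i$,

$$\limsup_{n\to\infty}\frac{\mathbb E[T_i(n)]}{\log n}\le\frac{c}{\kappa(P_i,\mu^*)}.\tag{2}$$

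The classical lower bound [3, 10] is the right side of (2) with $c=1$ and a strict inequality in (1). Every policy attaining that bound is therefore 1-efficient. The two versions of (1) agree for all but countably many $x$. In the symmetric model they agree for every $x$ when $P$ has a density.

Khorasani and Weyer [9] showed that symmetry can replace knowledge of a scale parameter. Their algorithm MARS uses Hartigan's subsample means [6]. They end by asking how the method behaves on asymmetric rewards and how it could be made robust.

We answer the second question for all efficient policies. A policy could be tailored to withstand one particular departure from symmetry, so different departures might call for different policies. We show that a single policy has the best regret exponent against all of them.

### 1.1 Related Works

For symmetric rewards, MARS has $O(\log n)$ regret under a moment generating function condition [9]. RMM-UCB has $O(\log^2n)$ regret under a moment condition [16]. Neither guarantee covers asymmetric rewards. Asymptotic optimality within a known class of laws is studied in [3, 8, 18]. Another line of work obtains robustness by accepting slightly more than logarithmic regret on every instance [1, 2, 5].

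The closest work is by Fan and Glynn [4]. They bound the regret tail of optimal policies from below by ratios of divergences. They also show that optimized UCB rules can have polynomial regret under slight misspecification, and quantify the benefit of extra exploration. The ratio in (4) and the change of measure in Theorem 2 come from their work. Panda and Agrawal [15] give upper bounds on the tail for non-parametric models, which are tight under a condition called discrimination equivalence, or for finitely supported rewards. Our contribution is a policy that matches the lower bound against arbitrary reward laws, inside or outside a non-parametric model.

The idea of one test that is best against every alternative is Hoeffding's [7]. Enlarging the empirical law to a small ball, in order to handle continuous observations, is due to Zeitouni and Gutman [17].

### 1.2 Contributions

We define an index $I(Q)>0$ in (5) and prove the following for the symmetric model.

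- Every $c$-efficient policy has regret exponent at least $(1-I(Q))_+$. FBD is $c$-efficient and attains this exponent at every fixed instance whose laws are symmetric or have finite means (Theorems 2 and 3).
- If no law has a singular continuous part, FBD attains the best tail exponent as well. This includes instances in which all arms are symmetric.
- For two arms, we find the exact exponent when the suboptimal arm approaches symmetry at a polynomial rate, under matching conditions on distance and divergence (Theorem 4).

Theorems 2 and 3 also apply to other models under the conditions of Definition 1. Proposition 3 shows that they cannot be extended to all models.

### 1.3 Notation

We write $[K]=\{1,\dots,K\}$ and $z_+=\max(z,0)$. The Kolmogorov distance $d(P,Q)$ is the supremum distance between distribution functions. Convergence of laws refers to $d$ unless stated otherwise. The mirror image of $P$ about $\theta$ is $P^\theta$, and $\delta_y$ is a point mass. The set of all symmetric laws on $\mathbb R$ is $\mathcal S$.

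A model $\mathcal M$ is a Borel set of laws, each symmetric or with finite mean. Events defined by quantifying over laws are then universally measurable. An **instance** is a $K$-tuple of laws, each of which lies in $\mathcal M$ or has a finite mean. The empirical law of the first $s$ rewards of arm $i$ is $\hat F_{i,s}$. The total number of pulls of suboptimal arms in $n$ rounds is $N_n$.

Section 2 introduces a test for dismissing an arm. Section 3 gives the algorithm and the regret bounds, Section 4 contains examples, and Section 5 concludes. The proofs are in the supplement.

## 2 A Test for Dismissing an Arm

We first state what is needed from the model.

**Definition 1.** *A model $\mathcal M$ is **regular** if:*

- *(R1) $\mathcal M$ is closed under $d$, and $\mu$ is continuous on $\mathcal M$.*
- *(R2) For $P\in\mathcal M$ and $x\in\mu(\mathcal M)$ with $x>\mu(P)$, we have $\liminf_t\kappa(P_t,x_t)\ge\kappa(P,x)>0$ for all laws $P_t\to P$ and numbers $x_t\to x$.*

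*The model satisfies **condition (C) at $x$** if $\kappa(\cdot,x)$ is bounded and upper semicontinuous on $\mathcal M$.*

**Proposition 1.** *The model $\mathcal S$ is regular, and for every law $P$,*

$$\kappa(P,x)=\inf_{\theta\ge x}\mathrm{KL}\Big(P\,\Big\|\,\frac{P+P^\theta}{2}\Big)\le\log2.\tag{3}$$

*Proof.* See Section S1. □

The projection onto symmetric laws behind (3) is known [11]. Condition (C) fails for $\mathcal S$. For example, a Gaussian law is a limit of finitely supported symmetric laws along which $\kappa$ tends to $\log 2$. This discontinuity is the main difficulty in the proof of Theorem 1.

Fix a nondecreasing integer sequence $k_r\to\infty$ with $5\le k_r\le5+r^{1/4}$. It may grow arbitrarily slowly. For epoch $r=1,2,\dots$ put

$$\varepsilon_r=2/k_r,\qquad m_r=rk_r^3,\qquad a_r=cr\log2+\sqrt r .$$

**Definition 2.** *In epoch $r$, a law $F$ **fits** if $d(F,P)\le\varepsilon_r$ for some $P\in\mathcal M$. A sample of size $s$ with empirical law $F$ is **dismissed at level $x$** if $F$ fits and*

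$$s\,\kappa(P,x)\ge a_r\quad\text{for every law $P$ with }d(P,F)\le\sqrt{\varepsilon_r}.$$

Thus evidence against a high value counts only if the sample also looks as though it came from the model. Dismissal at one level implies dismissal at every higher level.

For an i.i.d. sequence with law $Q$, let $q_r(Q,x)$ be the probability that its first $s$ terms are dismissed at level $x$ for some $k_r\le s\le m_r$. For $x\in\mu(\mathcal M)$ define

$$\rho(Q,x)=\inf\left\{\frac{\mathrm{KL}(P\|Q)}{\kappa(P,x)}:P\in\mathcal M,\ \mu(P)<x,\ \mathrm{KL}(P\|Q)<\infty\right\},\tag{4}$$

with $\inf\emptyset=\infty$. An efficient policy gives an arm with law $P$ at most about $c\log n/\kappa(P,x)$ pulls. An arm with law $Q$ imitates $P$ for that long with probability about $n^{-c\,\mathrm{KL}(P\|Q)/\kappa(P,x)}$. So $\rho$ describes the most likely imitation.

**Theorem 1.** *Let $\mathcal M$ be regular, let $x\in\mu(\mathcal M)$, and let $Q$ be a law.*

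*(a) If $Q\in\mathcal M$ and $\mu(Q)\ge x$, then $q_r(Q,x)\le m_r(2a_r+2)^{k_r}e^{1-a_r}$.*

*(b) Suppose that $Q\notin\mathcal M$ or $\mu(Q)>x$. In each of the following cases, $\rho(Q,x)>0$ and $\limsup_r a_r^{-1}\log q_r(Q,x)\le-\rho^*$.*

1. *Condition (C) holds at $x$, and $\rho^*=\rho(Q,x)$.*
2. *$\mathcal M=\mathcal S$, and $\rho^*=\min\{\rho(Q,x),1\}$.*
3. *$\mathcal M=\mathcal S$, the law $Q$ has no singular continuous part, and $\rho^*=\rho(Q,x)$.*

*Proof.* See Section S2. □

## 3 Algorithm and Regret Bounds

The algorithm estimates values by

$$v_r(F)=\begin{cases}\inf\{\mu(P):P\in\mathcal M,\ d(P,F)\le\varepsilon_r\}&\text{if $F$ fits},\\[2pt] (1-2\varepsilon_r)^{-1}\int_{\varepsilon_r}^{1-\varepsilon_r}F^{-1}(u)\,du&\text{otherwise}.\end{cases}$$

Whenever it needs $\hat F_{i,s}$ and arm $i$ has fewer than $s$ rewards, it pulls that arm until it has $s$. We call these pulls exploratory. All rewards are reused in later epochs.

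---

**Algorithm 1** **F**it **B**efore **D**ismissing (FBD)

**Input:** the model $\mathcal M$, the factor $c\ge1$, the sequence $(k_r)$.

Set the leader $\ell\leftarrow1$. For $r=1,2,\dots$:

1. Set $x\leftarrow v_r(\hat F_{\ell,m_r})$ and $\mathcal C\leftarrow[K]$.
2. For each $i\ne\ell$, examine $s=k_r,\dots,m_r$ in order. As soon as its first $s$ rewards are dismissed at level $x$, remove $i$ from $\mathcal C$ and go to the next arm.
3. Raise an *alarm* if $\hat F_{i,m_r}$ does not fit for some $i\in\mathcal C$, or if $d(\hat F_{\ell,2^{r-1}},\mathcal M)>r2^{-(r-1)/2}$. After an alarm, reset $\mathcal C\leftarrow[K]$.
4. Set $\ell\leftarrow\arg\max_{i\in\mathcal C}v_r(\hat F_{i,m_r})$, breaking ties by index. This arm is the *winner* of the epoch.
5. Pull the winner $2^r$ times.

---

For $\mathcal M=\mathcal S$, an increasing affine transformation of all rewards leaves the actions unchanged.

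For an instance $Q$, let $V$ be the set of suboptimal arms whose laws lie in $\mathcal M$. For $j\in V$ put $O_j=\{i:Q_i\notin\mathcal M\text{ or }\mu_i>\mu_j\}$. These are the arms that must produce misleading samples for the agent to believe both that the model holds and that $j$ is optimal. Define

$$I(Q)=c\,\min_{j\in V}\sum_{i\in O_j}\rho(Q_i,\mu_j),\tag{5}$$

with $I(Q)=\infty$ if $V$ is empty.

**Theorem 2.** *Let $\mathcal M$ be regular. For every $c$-efficient policy, every instance $Q$ and every $\beta\in(0,1)$,*

$$\liminf_n\frac{\log(1+R_n)}{\log n}\ge(1-I(Q))_+,\qquad \liminf_n\frac{\log\Pr\{N_n\ge n^\beta\}}{\log n}\ge-\beta I(Q).$$

*Proof.* See Section S3. □

The main result is that one policy attains these bounds. Put $L=\lfloor\log_2(n+1)\rfloor$.

**Theorem 3.** *Let $\mathcal M=\mathcal S$ and $c\ge1$. Then FBD is $c$-efficient, and the following hold for every instance $Q$.*

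*(i) The regret satisfies*

$$\lim_{n\to\infty}\frac{\log(1+R_n)}{\log n}=(1-I(Q))_+<1.$$

*(ii) If no $Q_i$ has a singular continuous part, then for every $\beta\in(0,1)$,*

$$\lim_{n\to\infty}\frac{\log\Pr\{N_n\ge n^\beta\}}{\log n}=-\beta I(Q).$$

*(iii) If $V$ is empty, then $R_n=O(k_L^3\log n)$.*

*For any other regular model FBD is also $c$-efficient. In that case (i)–(iii) hold, without the restriction in (ii), whenever condition (C) holds at $\mu_j$ for all $j\in V$.*

*Proof.* See Section S4. □

The best exponent therefore decreases linearly in $c$ until it reaches zero. Asymmetry of a suboptimal arm helps the agent, because it can reveal that the model is wrong.

The factor $k_L^3$ in (iii) may grow as slowly as desired, but it cannot be bounded.

**Proposition 2.** *Suppose that a policy has regret at most $n^{o(1)}$ on every instance with no symmetric suboptimal arm. Then $R_n/\log n\to\infty$ on every instance that has a suboptimal arm and no symmetric arm.*

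*Proof.* See Section S5. □

The exponent in Theorem 3 can jump when a suboptimal arm becomes exactly symmetric. The next result describes the transition.

**Theorem 4.** *Let $\mathcal M=\mathcal S$ and $K=2$. Fix an instance $(Q_1,P)$ in which $P$ is symmetric with centre $x<\mu(Q_1)$. Let $\zeta>0$, and let $Q_2^{(n)}$ be laws with*

$$\mu(Q_2^{(n)})\to x,\qquad \mathrm{KL}(P\|Q_2^{(n)})\le n^{-2\zeta+o(1)},\qquad d(Q_2^{(n)},\mathcal S)\ge n^{-\zeta-o(1)}.$$

*Let $R_n$ be the regret after $n$ rounds on $(Q_1,Q_2^{(n)})$. For FBD,*

$$\frac{\log(1+R_n)}{\log n}\longrightarrow\min\{1,2\zeta\}\,\big(1-c\rho(Q_1,x)\big)_+,$$

*and no $c$-efficient policy has a smaller lower limit.*

*Proof.* See Section S6. □

For example, the hypotheses hold for Bernoulli laws $P$ and $Q_2^{(n)}$ with means $1/2$ and $1/2+n^{-\zeta}$.

## 4 Examples

**An explicit trade-off.** Let $\mathcal M=\mathcal S$ and $K=2$. Let arm 1 be Bernoulli with mean $p\le1/2$, and let arm 2 be symmetric with centre $x\in(0,p)$. The only law admitted in (4) is $\delta_0$, and $\kappa(\delta_0,x)=\log2$. The best exponent is therefore

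$$\Big(1-c\log_2\frac1{1-p}\Big)_+.$$

For $p=0.1$ and $c=1$ it is about $0.848$. It vanishes only when $c$ reaches about $6.58$.

**MARS on asymmetric rewards.** Take two Bernoulli arms with means $1>p>p'>0$, and run MARS with $\delta=n^{-2}$, as in Theorem 3 of [9]. Put $s=\lceil2\log_2n\rceil$. With probability at least $(1-p)^sp'/2$, the first $s$ rewards of arm 1 are zero, while the first reward of arm 2 is one and belongs to its first subsample. The index of arm 2 then stays positive, and the index of arm 1 is zero after $s$ pulls. Hence MARS has

$$R_n\ge n^{1-2\log_2(1/(1-p))-o(1)}.$$

For $p=0.1$ this eventually exceeds $n^{0.69}$. On that instance FBD has nearly logarithmic regret by Theorem 3(iii), even with $c=1$.

**Other models.** A weakly compact model on which the value is weakly continuous is regular, by lower semicontinuity of KL. This covers a one-parameter exponential family whose mean is restricted to a compact interval in the interior of its range. There (C) holds at every $x\in\mu(\mathcal M)$.

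It also covers all laws on $[0,1]$. For $0\le x<1$, the function $\kappa(\cdot,x)$ is then weakly continuous [8] and at most $\log(1/(1-x))$. So Theorem 3 applies unless $\delta_1$ is a suboptimal arm. In particular, a 1-efficient policy attains the best tail exponent at every instance supported on $[0,1]$, with no finite support assumption.

Some condition on the model is necessary.

**Proposition 3.** *Let $\mathcal M=\{\mathcal N(\theta,1):\theta\in\mathbb R\}$ and $K=2$. Every $c$-efficient policy has $\limsup_n\log R_n/\log n=1$ on some instance on which another, 1-efficient, policy has regret at most $n^{o(1)}$.*

*Proof.* See Section S7. □

## 5 Conclusion

We determined the trade-off between efficiency under symmetry and the regret exponent without it. One scale free algorithm attains it at every instance with symmetric or finite-mean i.i.d. rewards.

The results are asymptotic, with lower-order terms that depend on the instance, and we make no claim about computational cost. For the symmetric model, the exact tail exponent of laws with a singular continuous part remains open in general. So does the trade-off for dependent rewards.

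## References

[1] K. Ashutosh, J. Nair, A. Kagrecha and K. Jagannathan. Bandit algorithms: letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.

[2] D. Baudry, P. Saux and O.-A. Maillard. From optimality to robustness: adaptive re-sampling strategies in stochastic bandits. *NeurIPS*, 2021.

[3] A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.

[4] L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[5] P. Gupta, A. Sethi and S. Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.

[6] J. Hartigan. Using subsample values as typical values. *J. Amer. Statist. Assoc.*, 1969.

[7] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 1965.

[8] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

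[9] M. Moravej Khorasani and E. Weyer. Maximum average randomly sampled: a scale free and non-parametric algorithm for stochastic bandits. *NeurIPS*, 2023.

[10] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[11] M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. arXiv:2402.18810.

[12] T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. *NeurIPS*, 2017.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[15] S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.

[16] A. Tamás, S. Szentpéteri and B. Cs. Csáji. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710.

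[17] O. Zeitouni and M. Gutman. On universal hypotheses testing via large deviations. *IEEE Trans. Inf. Theory*, 1991.

[18] Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.

# Supplement

We use the data processing and Pinsker inequalities, and the joint convexity and joint weak lower semicontinuity of KL. We also use the DKW inequality [14]: the empirical law $\hat F$ of $s$ independent draws from $Q$ satisfies $\Pr\{d(\hat F,Q)>\varepsilon\}\le2e^{-2s\varepsilon^2}$.

## S1 Proof of Proposition 1

Put $\bar P=(P+P^\theta)/2$ and $J(P,\theta)=\mathrm{KL}(P\|\bar P)\le\log2$. If $P'$ is symmetric about $\theta$, then

$$\mathrm{KL}(P\|P')=\tfrac12\mathrm{KL}(P\|P')+\tfrac12\mathrm{KL}(P^\theta\|P')=J(P,\theta)+\mathrm{KL}(\bar P\|P').$$

This proves (3).

Suppose that symmetric laws converge to $P$. Their centres are medians, so they are bounded. Every limit point of the centres is a centre of $P$, and a law has at most one centre. This proves (R1).

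For (R2), take $\theta_t\ge x_t$ with $J(P_t,\theta_t)\le\kappa(P_t,x_t)+1/t$. Along a subsequence with $\theta_t\to\theta<\infty$, we have $\theta\ge x$ and $\liminf J(P_t,\theta_t)\ge J(P,\theta)$. Along a subsequence with $\theta_t\to\infty$, the half-line $(-\infty,\theta_t)$ has mass tending to one under $P_t$, and mass at most $1/2$ under its symmetrization. The lower limit is then at least $\log2$. In both cases it is at least $\kappa(P,x)$.

Taking $P_t=P$ and $x_t=x$ shows that the infimum in (3) is attained or equals $\log2$. It is therefore positive when $P$ has centre below $x$. □

## S2 Proof of Theorem 1

The first lemma is a finite-sample form of Sanov's bound that is uniform in $Q$.

**Lemma 1.** *Let $\hat F$ be the empirical law of $s$ independent draws from $Q$. Let $k\le s$ be a positive integer and let $t>0$. With probability at least $1-(2t+2)^ke^{1-t}$, there is a law $\tilde P$ with $d(\tilde P,\hat F)\le2/k$ and $s\,\mathrm{KL}(\tilde P\|Q)<t$.*

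*Proof.* Mapping laws on $(0,1)$ through the quantile function of $Q$ increases neither $d$ nor KL. We may therefore take $Q$ uniform on $(0,1)$.

Let $U_{(1)}<\dots<U_{(s)}$ be the ordered sample, with $U_{(0)}=0$ and $U_{(s+1)}=1$. Choose integers $0=i_0<\dots<i_k=s+1$ with $n_j=i_j-i_{j-1}\le2(s+1)/k$. Let $\tilde P$ spread mass $n_j/(s+1)$ uniformly over $[U_{(i_{j-1})},U_{(i_j)})$. On this interval both distribution functions lie between $i_{j-1}/(s+1)$ and $i_j/(s+1)$. Hence $d(\tilde P,\hat F)\le2/k$.

The interval lengths can be represented as $\Gamma_j/\Gamma$, where the $\Gamma_j$ are independent Gamma$(n_j,1)$ variables and $\Gamma=\sum_j\Gamma_j$. Using $\log z\le z-1$,

$$(s+1)\mathrm{KL}(\tilde P\|Q)=\sum_jn_j\log\frac{n_j}{\Gamma_j}+(s+1)\log\frac{\Gamma}{s+1}\le\sum_jY_j,$$

where $Y_j=\Gamma_j-n_j-n_j\log(\Gamma_j/n_j)\ge0$. The two Chernoff bounds for a Gamma variable give $\Pr\{Y_j\ge y\}\le2e^{-y}$. So $\mathbb Ee^{\lambda Y_j}\le2/(1-\lambda)$ for $0<\lambda<1$. Markov's inequality with $\lambda=t/(t+1)$ completes the proof. □

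The next two lemmas deal with the discontinuity of $\kappa$ on $\mathcal S$. Lemma 2 says that an upward jump of $\kappa$ costs at least as much divergence from $Q$.

**Lemma 2.** *Let $\mathcal M=\mathcal S$. Suppose that $d\tilde P_r/dQ\to dP/dQ$ weakly in $L^1(Q)$, and that $\mathrm{KL}(\tilde P_r\|Q)\to\mathrm{KL}(P\|Q)+b<\infty$. Then $\limsup_r\kappa(\tilde P_r,x)\le\kappa(P,x)+b$.*

*Proof.* Let $P'$ be symmetric about some $\theta\ge x$, and let $0<\eta<1$. The law $H=(1-\eta)P'+\eta(Q+Q^\theta)/2$ is symmetric about $\theta$, and $g=dQ/dH\le2/\eta$. We have

$$\kappa(\tilde P_r,x)\le\mathrm{KL}(\tilde P_r\|H)=\mathrm{KL}(\tilde P_r\|Q)+\int\log g\,d\tilde P_r.$$

Since $\log g$ is bounded above, truncating it from below gives $\limsup\int\log g\,d\tilde P_r\le\int\log g\,dP$. Hence

$$\limsup_r\kappa(\tilde P_r,x)\le b+\mathrm{KL}(P\|H)\le b+\mathrm{KL}(P\|P')-\log(1-\eta).$$

Let $\eta\to0$ and take the infimum over $P'$. □

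Lemma 3 turns approximate symmetry into exact symmetry at a vanishing cost in divergence.

**Lemma 3.** *Let $\mathcal M=\mathcal S$, and let $Q$ have no singular continuous part. Suppose that $P_r$ is symmetric about $\theta_r$, that $d(P_r,\tilde P_r)\le2\varepsilon_r$, and that $\mathrm{KL}(\tilde P_r\|Q)$ is bounded. For large $r$ there are laws $P_r'$ and $P_r''$, with $P_r'$ symmetric about $\theta_r$, such that*

$$\mathrm{KL}(P_r'\|Q)\le\mathrm{KL}(\tilde P_r\|Q)+o(1),\qquad d(P_r'',P_r)\le\tfrac12\sqrt{\varepsilon_r},\qquad\kappa(P_r'',x)\le\kappa(P_r',x)+o(1).$$

*Proof.* Fix a dense sequence in $\mathbb R$ that contains all atoms of $Q$. Take its first $\lceil\varepsilon_r^{-1/2}\rceil$ terms, the quantiles of $P_r$ at the multiples of $\sqrt{\varepsilon_r}/2$ in $(0,1)$, and the mirror images of all these points about $\theta_r$. These points and the open intervals of their complement form a partition into $O(\varepsilon_r^{-1/2})$ cells. Each open cell has $P_r$-mass at most $\sqrt{\varepsilon_r}/2$.

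Write $A^*$ for the mirror image of a cell $A$. Let $U_A$ be the uniform law on $A$. On the two unbounded cells use any pair of mirror-image laws.

The map $H\mapsto\sum_AH(A)U_A$ contracts total variation. For large $r$ it fixes any given law made of finitely many atoms and a compactly supported step density, provided its atoms and breakpoints belong to the dense sequence. Such laws approximate $Q$ in total variation. Therefore

$$\tau_r^2:=\sum_AQ(A)\,\mathrm{TV}\big(Q(\cdot\mid A),U_A\big)\to0.$$

Call $A$ good if $Q(A)>0$ and $\mathrm{TV}(Q(\cdot\mid A),U_A)\le\tau_r$. The other cells have total $Q$-mass at most $\tau_r$. Their $\tilde P_r$-mass tends to zero, because $\mathrm{KL}(\tilde P_r\|Q)$ is bounded.

Put $p_A=\tilde P_r(A)$ on good cells and $p_A=0$ on the others. Let $w_A=\min\{p_A,p_{A^*},P_r(A)\}$, so that $w_A=w_{A^*}$. Since $|P_r(A)-\tilde P_r(A)|\le4\varepsilon_r$ for every cell,

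$$1-\sum_Aw_A\le2\sum_A|P_r(A)-p_A|\to0.$$

When $w_A>0$, let $H_A$ be the minimum of the measures $Q(\cdot\mid A)$ and $Q(\cdot\mid A^*)^{\theta_r}$. Its mass is at least $1-2\tau_r$. The measure $\nu=\sum_Aw_AH_A$ is symmetric about $\theta_r$, and its mass $z$ tends to one. Define

$$P_r'=\nu/z,\qquad P_r''=\nu+\sum_A\big(P_r(A)-\nu(A)\big)U_A.$$

To prove the first inequality, note that $zP_r'\le G:=\sum_A\tilde P_r(A)Q(\cdot\mid A)$. Data processing and the superadditivity of $u\mapsto u\log u$ give

$$\mathrm{KL}(\tilde P_r\|Q)\ge\mathrm{KL}(G\|Q)\ge z\,\mathrm{KL}(P_r'\|Q)+z\log z+(1-z)\log(1-z).$$

The second holds because $P_r''$ and $P_r$ give equal mass to every cell. For the third, $P_r''\ge zP_r'$, so convexity gives $J(P_r'',\theta)\le zJ(P_r',\theta)+(1-z)\log2$ for every $\theta$. Now apply (3). □

**Proof of (a).** Apply Lemma 1 with $k=k_r$ and $t=a_r$. On its event, $s\kappa(\tilde P,x)\le s\,\mathrm{KL}(\tilde P\|Q)<a_r$, so the sample is not dismissed. Sum the failure probabilities over $s$.

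**Proof of (b).** In all three cases $\kappa(\cdot,x)$ is bounded on $\mathcal M$. If $\rho(Q,x)=0$, Pinsker's inequality makes $Q$ a limit of model laws with values below $x$. By (R1), this contradicts the hypothesis on $Q$. Hence $\rho(Q,x)>0$.

Fix $0<\gamma<\rho^*$. We claim that, for large $r$, a sample of size $s\in[k_r,m_r]$ cannot be dismissed on the event of Lemma 1 with $k=k_r$ and $t=\gamma a_r$. The claim gives

$$q_r(Q,x)\le m_r(2\gamma a_r+2)^{k_r}e^{1-\gamma a_r}=e^{-(\gamma-o(1))a_r},$$

which suffices.

Suppose the claim fails. Along a subsequence there are then dismissed samples of sizes $s_r$, with empirical laws $F_r$, and laws $P_r\in\mathcal M$ and $\tilde P_r$, both within $\varepsilon_r$ of $F_r$. With $h_r=a_r/s_r$, they satisfy

$$\mathrm{KL}(\tilde P_r\|Q)<\gamma h_r,\qquad 0<h_r\le\min\{\kappa(P_r,x),\kappa(\tilde P_r,x)\}.$$

In particular $h_r$ is bounded and $\mu(P_r)<x$.

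The densities $d\tilde P_r/dQ$ are uniformly integrable, since their divergences are bounded. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1(Q)$ to the density of a law $P$. The distribution functions and their left limits converge pointwise, hence uniformly. So $P_r\to P$, and (R1) gives $P\in\mathcal M$ and $\mu(P)\le x$. It follows that $P\ne Q$.

Pass to a further subsequence with $h_r\to h$ and $\mathrm{KL}(\tilde P_r\|Q)\to D+b$, where $D=\mathrm{KL}(P\|Q)>0$. Lower semicontinuity gives $b\ge0$. We have

$$D+b\le\gamma h,\qquad D>\gamma\,\kappa(P,x).\tag{6}$$

The second inequality follows from $\gamma<\rho(Q,x)$ if $\mu(P)<x$, and from $\kappa(P,x)=0$ if $\mu(P)=x$.

*Case 1.* Upper semicontinuity gives $h\le\kappa(P,x)$, which contradicts (6).

*Case 2.* Lemma 2 gives $h\le\kappa(P,x)+b$. Since $\gamma<1$, we obtain $\gamma h<D+b$, which contradicts (6).

*Case 3.* Choose a finite $\gamma'$ with $\gamma<\gamma'<\rho(Q,x)$, and apply Lemma 3. For large $r$ we have $d(P_r'',F_r)\le\sqrt{\varepsilon_r}$. Also $\mu(P_r')=\mu(P_r)<x$. Dismissal and (4) then give

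$$h_r\le\kappa(P_r'',x)\le\kappa(P_r',x)+o(1)\le\frac{\mathrm{KL}(P_r'\|Q)}{\gamma'}+o(1)\le\frac{\gamma}{\gamma'}h_r+o(1).$$

Hence $h=0$, which contradicts (6). □

## S3 Proof of Theorem 2

Let $P$ and $Q$ be instances, and let $E$ be an event determined by the first $t$ rounds. The divergence between the two laws of the history is $\sum_i\mathbb E_P[T_i(t)]\mathrm{KL}(P_i\|Q_i)$ [13, Lemma 15.1]. By data processing,

$$\Pr\nolimits_P(E)\log\frac1{\Pr_Q(E)}\le\log2+\sum_i\mathbb E_P[T_i(t)]\,\mathrm{KL}(P_i\|Q_i).\tag{7}$$

We may assume that $I=I(Q)$ is finite. Let $j$ attain the minimum in (5), and fix $\eta>0$. For $i\in O_j$ choose $P_i\in\mathcal M$ with $\mu(P_i)<\mu_j$, in such a way that

$$c\sum_{i\in O_j}\frac{\mathrm{KL}(P_i\|Q_i)}{\kappa(P_i,\mu_j)}\le I+\eta.$$

For the other arms put $P_i=Q_i$. Then $P\in\mathcal M^K$ has best value $\mu_j$.

Let $E_t$ be the event that the arms in $O_j$ receive at most $t/2$ of the first $t$ pulls. By (2), $\Pr_P(E_t)\to1$. Then (2) and (7) give $\Pr_Q(E_t)\ge t^{-I-\eta-o(1)}$.

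Every optimal arm of $Q$ belongs to $O_j$, so $N_t\ge t/2$ on $E_t$. Take $t=n$ for the regret and $t=\lceil2n^\beta\rceil$ for the tail. Finally let $\eta\to0$. □

## S4 Proof of Theorem 3

**Lemma 4.** *Let $Q$ lie in $\mathcal M$ or have a finite mean. Then $v_r(F)\to\mu(Q)$ uniformly over laws $F$ with $d(F,Q)\le\varepsilon_r$. For large $r$, such an $F$ fits if and only if $Q\in\mathcal M$. If $Q\in\mathcal M$, then $v_r(F)\le\mu(Q)$.*

*Proof.* If $Q\in\mathcal M$, the infimum defining $v_r(F)$ includes $Q$ and involves only laws within $2\varepsilon_r$ of $Q$. Continuity of $\mu$ gives the result.

Otherwise $d(Q,\mathcal M)>0$, so $F$ eventually does not fit. The inequalities $Q^{-1}(u-\varepsilon_r)\le F^{-1}(u)\le Q^{-1}(u+\varepsilon_r)$ and the integrability of $Q^{-1}$ give convergence of the trimmed mean. □

Let $W_r$ be the event that the winner of epoch $r$ is suboptimal. Let $G_r$ be the event that $d(\hat F_{i,m_r},Q_i)\le\varepsilon_r$ for all $i$. By DKW, $\Pr(G_r^c)\le2Ke^{-8rk_r}$.

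**Lemma 5.** *For all large $r$,*

$$\Pr(W_r)\le2Ke^{-8rk_r}+\sum_{j\in V}\prod_{i\in O_j}q_r(Q_i,\mu_j).$$

*Proof.* Work on $G_r$. By Lemma 4, for large $r$ the estimates correctly order any two arms with different values. An alarm therefore leads to an optimal winner.

Suppose a suboptimal arm $j$ wins. There was no alarm, so every arm in $\mathcal C$ has its law in $\mathcal M$ and its value at most $\mu_j$. In particular $j\in V$. The leader at the start of the epoch is in $\mathcal C$, so Lemma 4 gives $x\le\mu_j$.

No arm of $O_j$ is in $\mathcal C$. Each was therefore dismissed at level $x$, and hence at level $\mu_j$. Dismissal at the fixed level $\mu_j$ depends only on the reward sequence of that arm, and these sequences are independent. □

Round $n$ lies in an epoch numbered at most $L$. Each arm receives at most $m_L$ exploratory pulls in those epochs. Thus

$$N_n\le Km_L+\sum_{r\le L}2^r\,\mathbb I\{W_r\}.\tag{8}$$

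**Efficiency.** Let $Q\in\mathcal M^K$. Each $O_j$ contains an optimal arm. By Theorem 1(a), the corresponding factor in Lemma 5 is at most $2^{-r}\exp(-\sqrt r+O(r^{1/4}\log r))$. So $\sum_r2^r\Pr(W_r)<\infty$, and step 5 contributes $O(1)$ suboptimal pulls in expectation.

Fix a suboptimal arm $i$ and a number $0<h<\kappa(Q_i,\mu^*)$. Put $s_r=\lceil a_r/h\rceil$, which lies in $[k_r,m_r]$ for large $r$. Call epoch $r$ normal if all of the following hold:

- $G_r$ occurs and $W_{r-1}$ does not;
- $d(\hat F_{i,s_r},Q_i)\le\varepsilon_r$;
- $d(\hat F_{j,2^{r-1}},Q_j)\le r2^{-(r-1)/2}$ for every $j$.

The probability that it is not normal is at most

$$2Ke^{-8rk_r}+\Pr(W_{r-1})+2e^{-8s_r/k_r^2}+2Ke^{-2r^2}.$$

Since $k_r=O(r^{1/4})$, this remains summable after multiplication by $m_r$. Epochs that are not normal therefore contribute $O(1)$ exploratory pulls in expectation.

In a normal epoch there is no alarm. By Lemma 4, the level $x$ is within a deterministic $o(1)$ of $\mu^*$. By (R2), for large $r$ every law within $\varepsilon_r+\sqrt{\varepsilon_r}$ of $Q_i$ has $\kappa(\cdot,x)\ge h$. So arm $i$ is dismissed using at most its first $s_r$ rewards. As rewards are reused,

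$$\mathbb E[T_i(n)]\le s_L+O(1)=\frac{(c+o(1))\log n}{h}.$$

Letting $h\uparrow\kappa(Q_i,\mu^*)$ proves (2).

**Exponents.** Write $I=I(Q)$. Theorem 1(b) gives $I>0$, since every $O_j$ is nonempty. Because $a_r\sim cr\log2$, Lemma 5 and Theorem 1(b) give

$$\limsup_r r^{-1}\log_2\Pr(W_r)\le-I^*.\tag{9}$$

Here $I^*=I$ under condition (C), or when $\mathcal M=\mathcal S$ and no law has a singular continuous part. For $\mathcal M=\mathcal S$ and an arbitrary instance we may take

$$I^*=c\min_{j\in V}\sum_{i\in O_j}\min\{\rho(Q_i,\mu_j),1\}\ge\min\{I,1\}.$$

In every case, (8) and (9) give $R_n\le n^{(1-I)_++o(1)}$. Together with Theorem 2, this proves (i).

If $N_n\ge n^\beta$ and $n$ is large, then (8) forces $W_r$ to occur for some $r\le L$ with $2^r\ge n^\beta/4$. A union bound and (9) give

$$\limsup_n\frac{\log\Pr\{N_n\ge n^\beta\}}{\log n}\le-\beta I^*.$$

Together with Theorem 2, this proves (ii).

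If $V$ is empty, Lemma 5 gives $\sum_r2^r\Pr(W_r)<\infty$. Then (iii) follows from (8). □

## S5 Proof of Proposition 2

We use the contamination argument behind the impossibility results of [1, 12]. Let $Q$ have no symmetric arm, and let arm $i$ be suboptimal. Suppose that $\mathbb E_Q[T_i(n)]\le B\log n$ along a subsequence.

Choose $\eta>0$ with $B\log(1/(1-\eta))<1/2$. Form $Q'$ by replacing $Q_i$ with $(1-\eta)Q_i+\eta\delta_y$, where $y$ is large enough to make arm $i$ uniquely optimal. The instance $Q'$ has no symmetric suboptimal arm.

The event $\{T_i(n)\le n/2\}$ has $Q$-probability tending to one along the subsequence. By (7), its $Q'$-probability is at least $n^{-1/2}$ for large $n$ in the subsequence. The regret on $Q'$ is then at least of order $\sqrt n$, a contradiction. □

## S6 Proof of Theorem 4

Put $I=c\rho(Q_1,x)$ and $\sigma=\min\{1,2\zeta\}$, and fix $0<\eta<\sigma$.

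For the lower bound we may assume $I<\infty$. Choose $P_1$ as in Section S3, and put $t=\lfloor n^{\sigma-\eta}\rfloor$. Apply (7) to the instances $(P_1,P)$ and $(Q_1,Q_2^{(n)})$ and the event $\{T_1(t)\le t/2\}$. Arm 2 contributes at most $t\,\mathrm{KL}(P\|Q_2^{(n)})=o(1)$. Hence $R_n\ge t^{1-I-\eta-o(1)}$. Let $\eta\to0$.

For the upper bound, Pinsker's inequality gives $d(Q_2^{(n)},P)\le\varepsilon_r/2$ for all $r\le L$ once $n$ is large. With probability at least $1-4e^{-2rk_r}$, the laws $\hat F_{1,m_r}$ and $\hat F_{2,m_r}$ are within $\varepsilon_r$ of $Q_1$ and $P$ respectively.

On this event the proof of Lemma 5 applies to the fixed instance $(Q_1,P)$, for all $r$ beyond a constant independent of $n$. Arm 2 can then win only if it is the leader, arm 1 is dismissed at level $x$, and there is no alarm. In particular,

$$\Pr(W_r)\le4e^{-2rk_r}+q_r(Q_1,x)\le2^{-r(\min\{I,1\}-o(1))},$$

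where the $o(1)$ depends only on $r$.

Now suppose that $r\le L$ and $2^r\ge n^{2\zeta+\eta}$. For large $n$ we have $d(Q_2^{(n)},\mathcal S)>2r2^{-(r-1)/2}$. By DKW, outside an event of probability $2e^{-2r^2}$, an alarm is raised whenever arm 2 is the leader. For these epochs $\Pr(W_r)\le4e^{-2rk_r}+2e^{-2r^2}$, so their expected contribution to the sum in (8) is bounded.

Summing over the remaining epochs gives $R_n\le n^{(\sigma+\eta)(1-I)_++o(1)}$. Let $\eta\to0$. □

## S7 Proof of Proposition 3

Fix a $c$-efficient policy, and let $Q_2=\mathcal N(0,1)$. If arm 1 has law $\mathcal N(-u,1)$ for an integer $u\ge1$, then $\mathbb E[T_1(n)]\le(2c/u^2+o(1))\log n$. By Markov's inequality there are integers $n_u\uparrow\infty$ and $s_u$, with

$$s_u\le 6c\,u^{-2}\log n_u\le n_u/2,$$

such that $E_u=\{T_1(n_u)<s_u\}$ has probability at least $1/2$ on this instance. The event $E_u$ depends on arm 1 only through its first $s_u$ rewards.

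Draw $M$ independent points from $\mathcal N(-u,1)$ and form their empirical law. Averaged over the points, $s_u$ draws from that law are within $s_u^2/M$ in total variation of $s_u$ Gaussian draws. Its first absolute moment is at most $u+2$ with probability tending to one as $M\to\infty$. Hence there is a finitely supported law $D_u$, with first absolute moment at most $u+2$, such that $E_u$ has probability at least $1/4$ on $(D_u,Q_2)$.

Let $Q_1=\frac12\delta_y+\sum_{u\ge1}2^{-u-1}D_u$, with $y$ large enough to make its finite mean positive. The first $s_u$ rewards all come from the component $D_u$ with probability $2^{-(u+1)s_u}$. Therefore

$$\Pr\nolimits_Q(E_u)\ge\tfrac14\,2^{-(u+1)s_u}\ge\tfrac14\,n_u^{-12c/u},$$

and $\limsup_n\log R_n/\log n=1$.

For the other policy, run the 1-efficient Gaussian UCB rule of [13, Theorem 8.1], which begins by pulling each arm once. If a reward ever equals an atom of $Q_1$, switch to FBD for $\mathcal S$ with the alarm raised in every epoch. On Gaussian instances the switch has probability zero, so this policy is 1-efficient. On $Q$ it switches at the first pull of arm 1. The proof of Lemma 5 then gives $\Pr(W_r)\le4e^{-8rk_r}$ for large $r$, and (8) gives regret $O(m_L)=n^{o(1)}$. □
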